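# Local versus global properties of normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well an $n$-dimensional real normed space embeds into $L_1$ when all its $k$-dimensional subspaces do. The answer depends on whether the local embeddings are exactly isometric. If they are, and $3\le k\le n$, the distortion of the whole space is $O((n/k)^{1/2})$, and it can be $\Omega((n/k)^{1/6}/\sqrt{\log(2n/k)})$. If they are only almost isometric, almost nothing follows. For fixed $\varepsilon\in(0,1)$ and large $n$ we construct a space whose subspaces of dimension at most $\varepsilon^2n/5000$ embed with distortion $1+\varepsilon$, whose subspaces of dimension at most $(1-\varepsilon)n$ embed with distortion $O(\varepsilon^{-2})$, and which itself requires distortion $\Omega_\varepsilon(\sqrt n/\log n)$. No $n$-dimensional space requires more than $\sqrt n$.

**Key words.** embeddings into $L_1$, local-global tradeoffs, zonoids

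## 1. Introduction

Let $X$ be a normed space of dimension $n$, and assume that each of its $k$-dimensional subspaces is isometric, or nearly isometric, to a subspace of $L_1$. How far can $X$ itself be from a subspace of $L_1$?

The question comes from comparing two parts of the paper of Arora, Lovász, Newman, Rabani, Rabinovich, and Vempala [1]. In one part they measure size by cardinality. They show that an $n$-point metric whose $m$-point subsets embed into $\ell_1$ with distortion $\gamma$ embeds with distortion $O(\gamma(n/m)^2)$. They also answer a question of Deza by producing locally $\ell_1$ metrics, in particular 5-gonal ones, that are far from $\ell_1$. In another part they measure size by dimension, and pass from metrics to norms by averaging and rescaling. Their answer to Deza does not survive this passage, since it uses small powers of a metric. It is thus natural to ask which local-global phenomena persist among norms.

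We prove three results. First (Theorem 3.1), if $k\ge3$ and all $k$-dimensional subspaces embed *isometrically*, then $X$ embeds with distortion $O(\sqrt{n/k})$. Exact information in proportional dimension therefore gives bounded distortion.

Second (Theorem 3.4), some power of $n/k$ is necessary: the distortion can be $(n/k)^{1/6}$ up to a logarithmic factor. In particular, Deza's question has a negative answer even for norms.

Our main result (Theorem 3.7) shows that the first result has no stable version. For every fixed $\varepsilon$, all subspaces up to a proportional dimension can embed with distortion $1+\varepsilon$, and all subspaces of codimension $\varepsilon n$ with bounded distortion, while $X$ requires distortion $\Omega_\varepsilon(\sqrt n/\log n)$. By John's theorem, this is within a logarithmic factor of the worst distortion of any $n$-dimensional space. Finite metrics behave quite differently, since the bound of [1] is linear in $\gamma$.

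The results also have a geometric reading. A finite-dimensional space embeds isometrically into $L_1$ exactly when its dual ball is a zonoid, and its subspaces correspond to projections of that ball. So a convex body can be almost maximally far from all zonoids although all its projections of a proportional rank are almost zonoids.

**Earlier work.** Charikar, Makarychev, and Makarychev [5] improved the bound of [1] for $\ell_1$ to $O(\gamma\log(n/m))$ and proved strong lower bounds. For norms, every two-dimensional space embeds isometrically into $L_1$, and so does every finite-dimensional space satisfying all the hypermetric inequalities [22]. Weil [21] constructed non-zonoids whose hyperplane projections are all zonoids; see also Neyman [14]. These examples show that the distortion can exceed $1$. We know of no earlier unbounded lower bound in the isometric setting with $k\ge3$, or in the almost isometric setting with $k$ proportional to $n$. Borrowed ideas are credited where they are used.

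## 2. Preliminaries

All spaces are real. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix. The constants $c,C$ are positive and absolute, and $c_\varepsilon,C_\varepsilon$ depend only on $\varepsilon$.

An *$L_1$-seminorm* on $X$ is a function $x\mapsto\|Tx\|_1$, where $T$ is a linear map into an $L_1$ space. In finite dimension these form a closed convex cone. We let $\mathrm{dist}(X\hookrightarrow L_1)$ be the least $\gamma$ for which some $L_1$-seminorm lies between $\|\cdot\|$ and $\gamma\|\cdot\|$. Allowing nonlinear embeddings does not decrease this number [4, Chapter 7]. We call $X$ *$k$-locally $L_1$* if every subspace of dimension at most $k$ embeds isometrically into $L_1$.

We use the following known facts.

**(F1)** [19, Section 3.5] The cosine transform is injective on even measures. Equivalently, for an integrable $\mathbb R^p$-valued function $f$, the numbers $\int|\langle f,t\rangle|$, $t\in\mathbb R^p$, determine $\int\varphi(f)$ for every even, positively 1-homogeneous Borel function $\varphi$ that is bounded on the sphere.

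**(F2)** [17] For any $v_1,\dots,v_M\in\mathbb R^n$ there are weights $\omega_a\ge0$, only $O(n)$ of them nonzero, such that for all $u$,
$$\tfrac12\sum|\langle u,v_a\rangle|\le\sum\omega_a|\langle u,v_a\rangle|\le\tfrac32\sum|\langle u,v_a\rangle|.$$
This recent result is used only in Theorem 3.1. The older bound $O(n\log n)$ [20, 6] would cost a factor $\sqrt{\log n}$ there.

**(F3)** (Kashin [11]; see [2, 16]) In large dimension each of the following holds with probability at least $1/2$. A uniformly random subspace of $\mathbb R^N$ of codimension at least $\alpha N$ satisfies $\|u\|_1\ge c(\alpha)\sqrt N|u|$ for all its vectors. A Haar random $U\in O(n)$ satisfies $\|u\|_1+\|Uu\|_1\ge c\sqrt n|u|$ for all $u$.

**(F4)** [7] Let $G$ be an $r\times N$ standard Gaussian matrix. Then $\mathbb E\|G\|_{op}\le\sqrt r+\sqrt N$. A function of $G$ that is 1-Lipschitz for $\|\cdot\|_F$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. If $r\le N$, the $r$th singular value is less than $\sqrt N-\sqrt r-t$ with probability at most $e^{-t^2/2}$.

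**(F5)** [3, Section 3] Let $\Delta$ have at most $N$ rows and columns, $N\ge2$, and independent mean zero entries bounded by $b$ in absolute value. If the variances sum to at most $v$ in every row and column, then $\mathbb E\|\Delta\|_{op}\le C(\sqrt v+b\sqrt{\log N})$.

Both of our lower bounds rest on the next standard observation.

**Lemma 2.1.** *Let $X$ be a Euclidean space with a second norm $\|\cdot\|$, and let $g$ be its standard Gaussian vector. If $\sum_i|\langle u,w_i\rangle|\ge\kappa|u|$ for all $u$, then*
$$\mathrm{dist}((X,\|\cdot\|)\hookrightarrow L_1)\ge \frac{\kappa\,\mathbb E\|g\|}{\sum_i\|w_i\|}.$$

*Proof.* If $\|x\|\le\int|\langle u(\omega),x\rangle|\,d\omega\le\gamma\|x\|$ for all $x$, then
$$\kappa\,\mathbb E\|g\|\le\kappa\int|u|\le\sum_i\int|\langle u,w_i\rangle|\le\gamma\sum_i\|w_i\|.\qquad∎$$

## 3. Norms that are locally close to $L_1$

### 3.1. Upper bounds—Isometric subspaces control the whole space

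**Theorem 3.1.** *If $3\le k\le n$ and $X$ is $n$-dimensional and $k$-locally $L_1$, then $\mathrm{dist}(X\hookrightarrow L_1)=O(\sqrt{n/k})$.*

We need two lemmas. The first exploits the fact that isometric embeddings of overlapping subspaces are automatically consistent.

**Lemma 3.2.** *Let $X$ be $k$-locally $L_1$, and let $z_1,\dots,z_{k-2}\in X$. There is an $L_1$-seminorm $p\le\|\cdot\|$ on all of $X$ with $p(z_j)=\|z_j\|$ for every $j$.*

*Proof.* For nonzero $\tau\in\{-1,0,1\}^{k-2}$ and $(t,s)\in\mathbb R^{k-2}\times\mathbb R$, put
$$\varphi_\tau(t,s)=s\,\big(\mathbf 1[\operatorname{sign}t=\tau]-\mathbf 1[\operatorname{sign}t=-\tau]\big).$$
This function is even and positively 1-homogeneous. Define
$$u_\tau(x)=\int\varphi_\tau(Jz_1,\dots,Jz_{k-2},Jx),$$
where $J$ is a linear isometric embedding into $L_1$ of any subspace containing $x$ and all the $z_j$. By (F1), the choice of $J$ does not matter. A single $J$ serves for all $x$ in a given plane, so $u_\tau$ is linear.

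Let $p=\frac12\sum_\tau|u_\tau|$. The number $|u_\tau(x)|$ is at most the integral of $|Jx|$ over the set where $(Jz_j)_j$ has sign pattern $\pm\tau$, with equality when $x$ is one of the $z_j$. Summing over $\tau$ gives both assertions. ∎

The second lemma is the argument that complex uniform convexity implies cotype [8], together with the remark that it involves only three real dimensions at a time. A related averaged convexity inequality for zonoids appears in [13].

**Lemma 3.3.** *If $X$ is 3-locally $L_1$, then for all $x_j\in X$ and independent uniform signs,*
$$\mathbb E\Big\|\sum\pm x_j\Big\|\ge\frac{\sqrt2}{\pi}\Big(\sum\|x_j\|^2\Big)^{1/2}.$$

*Proof.* Let $\theta,\theta_1,\theta_2,\dots$ be independent uniform angles. For $|w|\le1$, Parseval's identity for $(1+we^{i\theta})^{1/2}$ gives $\mathbb E|1+we^{i\theta}|\ge1+|w|^2/4$. By scaling and symmetry, $\mathbb E|z+we^{i\theta}|\ge(|z|^2+|w|^2/2)^{1/2}$ for all complex $z,w$.

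Put $\rho(x,y)=\frac14\int_0^{2\pi}\|x\cos t+y\sin t\|\,dt$. If $J$ embeds $\mathrm{span}(x,y,h)$ isometrically into $L_1$, then $\rho(x,y)=\int|Jx+iJy|$. The scalar inequality and Minkowski's inequality give
$$\mathbb E\rho(x+h\cos\theta,\;y+h\sin\theta)\ge\big(\rho(x,y)^2+\|h\|^2/2\big)^{1/2}.$$
By induction and Jensen's inequality,
$$\Big(\tfrac12\sum\|x_j\|^2\Big)^{1/2}\le\mathbb E\rho\Big(\sum x_j\cos\theta_j,\sum x_j\sin\theta_j\Big)=\frac\pi2\,\mathbb E\Big\|\sum x_j\cos\theta_j\Big\|.$$
By convexity, the last expectation is at most $\mathbb E\|\sum\pm x_j\|$. ∎

*Proof of Theorem 3.1.* The $L_1$-seminorms $p\le\|\cdot\|$ form a compact convex set of functions on the unit sphere of $X$. By the minimax theorem, it suffices to find, for any $x_1,\dots,x_M$, one such $p$ with $\sum p(x_a)\ge c\sqrt{k/n}\sum\|x_a\|$.

Apply (F2) to the vectors $(x_a,\|x_a\|)\in X\oplus\mathbb R$. The resulting weights satisfy $\sum\omega_a\|x_a\|\ge\frac12\sum\|x_a\|$, and $\sum\omega_ap(x_a)\le\frac32\sum p(x_a)$ for every $L_1$-seminorm $p$.

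Split the indices of nonzero weight into $k-2$ groups $B_j$ of size $O(n/k)$. By Lemma 3.3 and Cauchy–Schwarz, there are signs for which $z_j=\sum_{a\in B_j}\pm\omega_ax_a$ has norm at least $c\sqrt{k/n}\sum_{a\in B_j}\omega_a\|x_a\|$. For the seminorm $p$ of Lemma 3.2,
$$\tfrac32\sum p(x_a)\ge\sum p(z_j)=\sum\|z_j\|\ge\tfrac c2\sqrt{k/n}\sum\|x_a\|.\qquad∎$$

### 3.2. Lower bounds—Isometric subspaces allow polynomial distortion

**Theorem 3.4.** *For all $2\le k\le n$ there is an $n$-dimensional, $k$-locally $L_1$ space $X$ with*
$$\mathrm{dist}(X\hookrightarrow L_1)\ge\frac{c\,(n/k)^{1/6}}{\sqrt{\log(2n/k)}}.$$

An average of square roots of positive quadratic forms is an $L_1$-seminorm. We use random forms that need not be positive, but are very likely to be positive on any given $k$-dimensional subspace. A Taylor polynomial replaces the square root, and a small Euclidean term absorbs the error. This last step is modeled on the passage from approximate to exact local embeddings in [5].

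We state two lemmas and derive the theorem from them. The first is routine and is proved in the appendix.

**Lemma 3.5.** *For large $n$ there is a union $w_1,\dots,w_{2n}$ of two orthonormal bases of $\mathbb R^n$ such that:*

1. *$\sum_i|\langle u,w_i\rangle|\ge c\sqrt n|u|$ for all $u$;*
2. *$\sum_{i\in I}\langle x,w_i\rangle^2\le1+C\sqrt{(t/n)\log(6n/t)}$ whenever $|x|=1$ and $|I|=t\ge1$;*
3. *$\sum_{j\ne i}\langle w_i,w_j\rangle^4\le C/n$ for all $i$.*

For $0<\delta\le1/100$, let $b_i$ be independent Bernoulli variables of mean $\delta$, and put
$$Q(x)=\delta^{-1}\sum_{i=1}^{2n}b_i\langle x,w_i\rangle^2 .$$
Note that $0\le Q(x)\le2|x|^2/\delta$ and $\mathbb EQ(x)=2|x|^2$.

**Lemma 3.6.** *There is an absolute constant $B\ge1$ such that, for $\lambda=\delta^2n/(B\log^2(1/\delta))$ and every $x$ with $|x|=1$, we have $\mathbb Ee^{-\lambda Q(x)}\le e^{-\lambda(1-\delta)}$.*

*Proof of Theorem 3.4.* We may assume that $n/k$ exceeds a large constant, since otherwise $\ell_1^n$ will do. Take $\delta=(40Bk/n)^{1/3}\log(n/k)$. Then $\delta\le1/100$, $\delta^3n\ge1$, and
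$$\lambda\delta\ge40k\log(1/\delta).\tag{1}$$
Put $m=\lfloor\lambda/2\rfloor$ and $s_0=2-5\delta$. For $f$ analytic at $0$, write $\mathcal Tf=\sum_{j=0}^m f^{(j)}(0)s_0^j/j!$. Define
$$f_x(s)=\big(Q(x)+(1-s)|x|^2\big)^{1/2},\qquad \|x\|=\mathbb E\,\mathcal Tf_x+\sqrt\delta\,|x|.$$

*The local structure.* Fix a subspace $F$ with $1\le\dim F\le k$. Let $\mu_l$ be the eigenvalues of $Q$ restricted to $F$, let $\mu$ be the least of them, and put $Y=(1-3\delta-\mu)_+$.

The form $Q$ is $(4/\delta)$-Lipschitz on the Euclidean unit sphere of $F$, which has a $(\delta^2/4)$-net of size at most $\delta^{-3k}$. Lemma 3.6 therefore gives $\mathbb Ee^{-\lambda\mu}\le\delta^{-3k}e^{-\lambda(1-2\delta)}$, and hence
$$\mathbb E\big[e^{\lambda Y}\mathbf 1_{Y>0}\big]\le\delta^{-3k}e^{-\lambda\delta}.\tag{2}$$
In particular, $\Pr[Y>0]\le1/4$.

Using coordinates $u_l$ in an orthonormal eigenbasis, define on $F$
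$$p_s(u)=\prod_l(2\pi z_l)^{-1/2}e^{-u_l^2/(2z_l)},\qquad z_l=\mu_l+1-s.$$
Let $\rho=2-4\delta-Y$, so that $\rho\ge1-\delta$. For complex $s$ with $|s|\le\rho$ we have $\operatorname{Re}z_l\ge\delta$ and $|z_l|\le3/\delta$, so $\operatorname{Re}(1/z_l)\ge\delta^3/9$. If $\psi$ is the centered Gaussian density on $F$ with covariance $9\delta^{-3}I$, it follows that
$$|p_s(u)|\le(3/\delta^2)^{\dim F}\psi(u)\le\delta^{-3k}\psi(u).$$

For real $s$ in this disc, $p_s$ is a Gaussian density, and
$$f_x(s)=\sqrt{\pi/2}\int_F|\langle x,u\rangle|\,p_s(u)\,du\qquad(x\in F).$$
By Cauchy's estimate, the $j$th Taylor coefficient of $s\mapsto p_s(u)$ has absolute value at most $\rho^{-j}\delta^{-3k}\psi(u)$. So $\mathcal T$ may be applied under the integral sign. There are two cases.

If $Y=0$, then $s_0/\rho\le1-\delta/2$. Summing the tail of the series gives
$$|\mathcal Tp-p_{s_0}|\le(2/\delta)e^{-\lambda\delta/4}\delta^{-3k}\psi.$$
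If $Y>0$, then $s_0/\rho\le1+Y/\rho\le e^{2Y}$, and so
$$|\mathcal Tp|\le\lambda e^{\lambda Y}\delta^{-3k}\psi.$$

Now use (2), the inequality $\lambda e^{-\lambda\delta}\le(2/\delta)e^{-\lambda\delta/4}$, and (1). We obtain
$$\big|\mathbb E\,\mathcal Tp-\mathbb E[p_{s_0}\mathbf 1_{Y=0}]\big|\le4\delta^{-6k-1}e^{-\lambda\delta/4}\psi\le\tfrac13\delta^2\psi .$$
The density $\frac13\delta^2\psi$ represents exactly the term $\sqrt\delta|x|$. Thus on $F$ we have $\|x\|=\sqrt{\pi/2}\int|\langle x,u\rangle|\,h(u)\,du$, where $h=\mathbb E\,\mathcal Tp+\frac13\delta^2\psi$ is nonnegative. Moreover, for $x\in F$,
$$0\le\|x\|-\mathbb E\Big[\mathbf 1_{Y=0}\big(Q(x)-(1-5\delta)|x|^2\big)^{1/2}\Big]\le2\sqrt\delta\,|x|.\tag{3}$$
So $\|\cdot\|$ is an $L_1$-seminorm on every such $F$, and it is positive away from $0$ by (3). Since $k\ge2$, it is a norm on $\mathbb R^n$, and it is $k$-locally $L_1$.

*The global distortion.* Write $Q(w_i)=b_i/\delta+R_i$. The variable $R_i$ has mean $1$, and by Lemma 3.5(3) its variance is at most $C/(\delta n)\le C\delta^2$. By (3),
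$$\|w_i\|\le\mathbb E\sqrt{b_i/\delta}+\mathbb E|R_i-1+5\delta|^{1/2}+2\sqrt\delta=O(\sqrt\delta).$$

Next let $x$ be uniform on the Euclidean sphere. Since $\mathbb E\langle x,w_i\rangle^4\le3/n^2$, Chebyshev's inequality gives $\Pr[Q(x)<3/2]\le24/(\delta n)\le1/4$, where the probability is over both $x$ and the $b_i$. Applying (3) with $F=\mathrm{span}(x)$ gives $\mathbb E\|x\|\ge1/(2\sqrt2)$. Hence $\mathbb E\|g\|=\Omega(\sqrt n)$.

Lemmas 2.1 and 3.5(1) now give distortion $\Omega(\delta^{-1/2})$, as required. ∎

*Proof of Lemma 3.6.* Put $y_i=\langle x,w_i\rangle^2$, $H=B\delta^{-1}\log^2(1/\delta)$, and $\tau=H/n=\delta/\lambda$. If $\xi$ is exponential with mean $1$, then $\tau(1-e^{-y/\tau})=y-\mathbb E(y-\tau\xi)_+$. Since $\sum y_i=2$,
$$\mathbb Ee^{-\lambda Q(x)}\le\exp\Big(-\delta\sum_i(1-e^{-y_i/\tau})\Big)=\exp\Big(-\lambda\Big(2-\mathbb E\sum_i(y_i-\tau\xi)_+\Big)\Big).$$
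It remains to bound the last expectation by $1+\delta$.

For $q\ge2$, Lemma 3.5(2) gives
$$\sum_i(y_i-q/n)_+\le1+\sup_{0<p\le2}\Big(C\sqrt{p\log(6/p)}-pq\Big)\le1+O\Big(\frac{\log q}q\Big).$$
In the last step, we use the arithmetic-geometric mean inequality when $p\ge q^{-3}$, and drop the term $pq$ otherwise. For $q<2$ the sum is at most $2$. Substituting $q=H\xi$, we find that the expectation exceeds $1$ by at most
$$\frac2H+\frac CH\int_2^\infty\frac{\log q}{q}\,e^{-q/H}\,dq=O\Big(\frac{\log^2H}H\Big).$$
This is at most $\delta$ when $B$ is large. ∎

*Remark.* Fix $k$ and take the $\ell_1$-sum of these spaces over all $n\ge k$. The result is a $k$-locally $L_1$ Banach space that is not isomorphic to a subspace of $L_1$. Any $k+1$ of its points embed isometrically into $\ell_1$, so for $k\ge4$ its metric is 5-gonal.

### 3.3. Lower bounds—Almost isometric subspaces allow almost maximal distortion

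**Theorem 3.7.** *For every $\varepsilon\in(0,1)$ and every $n\ge n_0(\varepsilon)$ there is an $n$-dimensional normed space $X$ such that:*

1. *$\mathrm{dist}(F\hookrightarrow L_1)\le1+\varepsilon$ for every subspace $F$ with $\dim F\le\varepsilon^2n/5000$;*
2. *$\mathrm{dist}(F\hookrightarrow L_1)=O(\varepsilon^{-2})$ for every subspace $F$ with $\dim F\le(1-\varepsilon)n$;*
3. *$\mathrm{dist}(X\hookrightarrow L_1)\ge c_\varepsilon\sqrt n/\log n$.*

The space is the quotient of a subspace of $L_1$ by a random subspace. Quotients of $L_1$ by Euclidean subspaces are known to inherit properties of $L_1$, such as Grothendieck's theorem [12, 15]. What we prove is that our quotient map has a good *linear* right inverse on every subspace $F$ as above.

Put
$$r=\lfloor(\varepsilon/70)^2n\rfloor,\qquad N=n+r,\qquad\alpha=r/N,\qquad D=c_0\sqrt N/\log N,$$
where $c_0=c_0(\varepsilon)\le1/2$ will be fixed below. For large $n$ we have $\varepsilon/100\le\sqrt\alpha\le\varepsilon/70$ and $D\ge1$.

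In this subsection, the $b_i$ are independent Bernoulli variables of mean $D^{-2}$, and for $a\in\mathbb R^N$ we write
$$Q(a)=D^4\sum_ib_ia_i^2,\qquad K(a)=\mathbb E\sqrt{Q(a)}.$$
Norms of this kind go back to Rosenthal [18]. Up to a constant factor, $K(a)=\mathbb E|\sum b_ig_ia_i|$ with independent standard Gaussians $g_i$, so $(\mathbb R^N,K)$ is isometric to a subspace of $L_1$. For all $a,f\in\mathbb R^N$,
$$K(e_i)=1,\qquad K(a)\le D|a|,\qquad\langle a,f\rangle\le K(a)\big(\|f\|_\infty^2+|f|^2/D^2\big)^{1/2}.\tag{4}$$
The first two statements are immediate. For the third, Cauchy–Schwarz gives
$$\sqrt{Q(a)}\ge D^2\sum_i \frac{b_i|a_if_i|}{(\sum_jb_jf_j^2)^{1/2}},$$
with $0/0=0$. Take expectations, condition on $b_i=1$ in the $i$th term, and apply Jensen's inequality.

The proof uses three lemmas, whose proofs follow that of the theorem. The first supplies the kernel of the quotient map, and its third item is the main estimate.

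**Lemma 3.8.** *There is an $r$-dimensional subspace $E\subset\mathbb R^N$, with orthogonal projection $\Pi$, such that:*

1. *$\|u\|_1\ge c_\varepsilon\sqrt N|u|$ for all $u\in E^\perp$;*
2. *$|\Pi w|\le11\sqrt\alpha\,|w|$ whenever $w$ has at most $c_\varepsilon N$ nonzero coordinates;*
3. *for every $d\le N$, every $N\times d$ matrix $S$ whose columns have $\ell_1$ norm at most $1$, and every orthogonal projection $P$ on $\mathbb R^d$,*
$$\|\Pi SP\|_F\le\theta_d\|SP\|_F+C_\varepsilon\log N,\qquad\text{where }\theta_d=\sqrt{d/N}+10\sqrt\alpha.$$

Let $X$ be $E^\perp$ with the quotient norm $\|x\|=\min\{K(a):a\in x+E\}$. The second lemma gives each unit vector a nearly optimal lift of a special form.

**Lemma 3.9.** *For every $x\in X$ with $\|x\|=1$ there is $a(x)\in x+E$ such that $K(a(x))\le1+18\sqrt\alpha$ and*
$$a(x)=s+z,\qquad\|s\|_1\le2/\alpha,\qquad z\in E^\perp,\qquad|z|\le\sqrt2/D.$$

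The third lemma replaces a nonlinear map by a linear one. Its proof is the determinant computation behind volume sampling [10, 9].

**Lemma 3.10.** *Let $\Sigma$ span a $k$-dimensional vector space $F$, let $a:\Sigma\to\mathbb R^N$ be any map, and let $d>k$. Suppose that for all $x_1,\dots,x_d\in\Sigma$, not necessarily distinct,*
$$\min_{T\text{ linear}}\sum_{j=1}^d|Tx_j-a(x_j)|^2\le(d-k)\eta^2 .$$
*Then some linear $T:F\to\mathbb R^N$ satisfies $|Tx-a(x)|\le\eta$ for all $x\in\Sigma$.*

*Proof of Theorem 3.7.* Let $F\subset X$ have dimension $k$, as in item 1 or item 2. Put $d=k+r\le N$ and $\theta=\theta_d$. In item 1 we have $k\le r$, so $\theta\le12\sqrt\alpha\le1/2$. In item 2 we have $\theta\le\sqrt{1-\varepsilon+\alpha}+10\sqrt\alpha\le1-\varepsilon/4$.

Take vectors $x_1,\dots,x_d\in F$ with $\|x_j\|=1$. Let $M$ be the matrix with these columns, and let $A=S+Z$ be the matrix with columns $a(x_j)$, split as in Lemma 3.9. Let $P$ be the orthogonal projection onto $\ker M$. The minimum in Lemma 3.10 equals $\|AP\|_F^2$.

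Since $(I-\Pi)AP=MP=0$ and $\Pi Z=0$, we have $AP=\Pi SP$. Also,
$$\|SP\|_F\le\|AP\|_F+\|Z\|_F\le\|AP\|_F+\sqrt{2d}/D.$$
Choose $c_0$ so small that $2C_\varepsilon c_0\le\alpha^2$, with $C_\varepsilon$ as in Lemma 3.8(3). Applying that estimate to $\alpha S/2$ gives
$$\|AP\|_F\le\theta\big(\|AP\|_F+\sqrt{2d}/D\big)+\alpha\sqrt N/D .$$
As $d-k=r$, the hypothesis of Lemma 3.10 holds on the unit sphere of $F$ with
$$D\eta=\frac{\theta\sqrt{2d/r}+\sqrt\alpha}{1-\theta}.$$

Let $T$ be the resulting map, and set $T'x=x+\Pi Tx$. This map is linear, and $T'x\in x+E$. If $\|x\|=1$, then $T'x-a(x)=\Pi(Tx-a(x))$, so by (4),
$$1\le K(T'x)\le1+18\sqrt\alpha+D\eta .$$
In item 1, $D\eta\le50\sqrt\alpha$, so the distortion is at most $1+68\sqrt\alpha\le1+\varepsilon$. In item 2, $D\eta\le(4/\varepsilon)(\sqrt{2/\alpha}+1)=O(\varepsilon^{-2})$.

For item 3, let $w_i=(I-\Pi)e_i$. Then $\|w_i\|\le1$, and $\sum_i|\langle u,w_i\rangle|=\|u\|_1\ge c_\varepsilon\sqrt N|u|$ for $u\in E^\perp$. Taking $f=x$ in (4) shows that
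$$\|x\|\ge\frac{|x|^2}{\|x\|_\infty+|x|/D}\qquad(x\in E^\perp,\ x\neq0).$$
With probability at least $1/2$, the standard Gaussian vector of $E^\perp$ satisfies $\sqrt N/2\le|g|\le2\sqrt N$ and $\|g\|_\infty\le2\sqrt{\log N}\le\sqrt N/D$. Hence $\mathbb E\|g\|\ge D\sqrt N/24$, and Lemma 2.1 gives distortion $\Omega_\varepsilon(D)$. ∎

*Proof of Lemma 3.8.* Let $E$ be the row space of an $r\times N$ standard Gaussian matrix $G$. Item 1 holds with probability at least $1/2$ by (F3). We show that the other two hold with probability $1-o(1)$.

Choose $R=R(\varepsilon)\ge1/\alpha$ with $(eR)^{1/R}\le e^{\alpha/8}$. There are then at most $e^{r/8}$ sets $J\subset\{1,\dots,N\}$ with $|J|\le N/R$.

For $1\le d,m\le N$, put $t=t_m=\lfloor\alpha m/(100\log N)\rfloor$. Let $\mathcal N_{d,m}$ consist of the $N\times d$ matrices with entries in $t^{-1}\mathbb Z$ whose absolute values sum to at most $4N$. If $t=0$, let it contain only the zero matrix. Then
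$$|\mathcal N_{d,m}|\le(2N^2+1)^{4tN}\le e^{mr/8}.$$

Fix such a $J$ and $S_0\in\mathcal N_{d,m}$. The space $W=\mathbb R^J+\mathrm{range}(S_0)$ has dimension at most $d+r$. The Euclidean norm of the $m$ largest singular values of $G|_W$, padded with zeros if necessary, is a 1-Lipschitz function of $G$. Its mean is at most $\sqrt m(\sqrt d+2\sqrt r)$. By (F4), the $m$th singular value therefore exceeds $\sqrt d+3\sqrt r$ with probability at most $e^{-mr/2}$. Summed over $d,m,J,S_0$, these probabilities total at most $N\sum_{m\ge1}e^{-mr/4}=o(1)$.

Also by (F4), with probability $1-o(1)$ we have $|\Pi w|\le|Gw|/(\sqrt N-2\sqrt r)$ for all $w$. Since $(\sqrt d+3\sqrt r)/(\sqrt N-2\sqrt r)\le\theta_d$, we may assume the following for all $d,m,J,S_0$:

$(*)$ *The inequality $|\Pi w|\le\theta_d|w|$ holds on a subspace of $W$ of codimension less than $m$.*

Taking $d=m=1$ and $S_0=0$ gives item 2.

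For item 3 we may assume $\theta_d\le1$. Let $J$ index the rows of $S$ with $\ell_1$ norm greater than $R$, so that $|J|\le N/R$. Let $S'$ be $S$ with these rows replaced by zero. For each $m$ we choose $S_0\in\mathcal N_{d,m}$ and put $\Delta_m=S'-S_0$, as follows.

If $t_m<\log N$, take $S_0=0$. Schur's test gives $\|\Delta_m\|_{op}^2\le R$. This case covers $O_\varepsilon(\log^2N)$ values of $m$.

If $t=t_m\ge\log N$, round each entry of $S'$ to a neighboring multiple of $1/t$, independently and without bias. The error in entry $(i,j)$ is bounded by $1/t$ and has variance at most $|S'_{ij}|/t$. By (F5), $\mathbb E\|\Delta_m\|_{op}\le C\sqrt{R/t}$. The expected sum of the absolute values of the rounded entries is at most $N$. By Markov's inequality, some outcome lies in $\mathcal N_{d,m}$ and satisfies $\|\Delta_m\|_{op}^2=O(R/t)=O_\varepsilon((\log N)/m)$.

Combining the two cases,
$$\sum_{m\le N}\|\Delta_m\|_{op}^2=O_\varepsilon(\log^2N).\tag{5}$$

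The matrix $S-\Delta_m=(S-S')+S_0$ maps $\mathbb R^d$ into $W$. By $(*)$, there is a subspace $V_m\subset\mathbb R^d$ of codimension less than $m$ on which
$$|\Pi Sv|\le\theta_d|(S-\Delta_m)v|+|\Delta_mv|\le\theta_d|Sv|+2\|\Delta_m\|_{op}|v|.\tag{6}$$
Let $p$ be the rank of $P$. Choose an orthonormal basis of the range of $P$, in the order $v_p,\dots,v_1$, with $v_m\in V_m$. This is possible because $v_m$ must satisfy at most $(m-1)+(p-m)<p$ linear conditions. Apply (6) to each $v_m$. Minkowski's inequality and (5) give item 3. ∎

*Proof of Lemma 3.9.* Take $a^0\in x+E$ with $K(a^0)=1$. Let $J$ index its $\lceil D^2/\alpha^2\rceil$ largest coordinates in absolute value. Write $a^0=s+y$, with $s$ supported on $J$ and $y$ supported off $J$.

Applying (4) with $f=\operatorname{sign}s$ gives $\|s\|_1\le2/\alpha$. Consequently $\|y\|_\infty\le\|s\|_1/|J|\le2\alpha/D^2$. Applying (4) with $f=y$ shows that $q=D^2|y|^2$ satisfies $q\le\sqrt{1+q}$, so $q\le2$. In particular,
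$$\operatorname{Var}Q(y)\le D^6\sum_iy_i^4\le8\alpha^2.$$

Set $z=y-\Pi y$ and $a(x)=s+z$. Only the bound on $K(a(x))$ remains to be checked. Since $|J|=o(N)$, the adjoint form of Lemma 3.8(2) gives
$$K(z_J)\le D|(\Pi y)_J|\le11\sqrt\alpha\,D|y|\le16\sqrt\alpha .$$
For the other part, apply Jensen's inequality to the $b_i$ with $i\notin J$, and use $D^2|z|^2\le D^2|y|^2=\mathbb EQ(y)$. This gives
$$K(s+z_{J^c})\le\mathbb E\sqrt{Q(s)+\mathbb EQ(y)}\le K(a^0)+(\operatorname{Var}Q(y))^{1/4}\le1+2\sqrt\alpha .$$
Adding the two bounds completes the proof. ∎

*Proof of Lemma 3.10.* By compactness we may assume that $\Sigma$ is finite and spans $F=\mathbb R^k$. By the minimax theorem, it suffices to show that $\min_T\mathbb E|Tx-a(x)|^2\le\eta^2$ for every distribution of $x$ on $\Sigma$. After mixing in an arbitrarily small multiple of the uniform distribution, we may assume that it has full support.

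Let $x_1,\dots,x_d$ be independent copies of $x$. For each coordinate $i$, put
$$\rho_i=\min_t\mathbb E\big(a_i(x)-\langle t,x\rangle\big)^2,\qquad\hat\rho_i=\min_t\sum_j\big(a_i(x_j)-\langle t,x_j\rangle\big)^2 .$$
Let $\Gamma=\det\sum_jx_jx_j^\top$. For the augmented vectors $y=(x,a_i(x))$ and $y_j=(x_j,a_i(x_j))$, the Gram determinant formula gives
$$\det\sum_jy_jy_j^\top=\Gamma\hat\rho_i,\qquad\det\mathbb Eyy^\top=\rho_i\det\mathbb Exx^\top .$$
For independent copies $v_j$ of any finitely supported random vector $v\in\mathbb R^q$, the Cauchy–Binet formula gives
$$\mathbb E\det\sum_{j\le d}v_jv_j^\top=d(d-1)\cdots(d-q+1)\det\mathbb Evv^\top .$$
Applying this to $x$ and to $y$ yields $\mathbb E\Gamma>0$ and $\mathbb E[\Gamma\hat\rho_i]=(d-k)\rho_i\,\mathbb E\Gamma$. By hypothesis, $\sum_i\hat\rho_i\le(d-k)\eta^2$ for every sample. Hence $\sum_i\rho_i\le\eta^2$. ∎

## 4. Concluding remarks

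For $k\ge3$, Theorems 3.1 and 3.4 show that the worst distortion of an $n$-dimensional, $k$-locally $L_1$ space is bounded exactly when $n/k$ is bounded, and otherwise grows polynomially in $n/k$. We have not determined the exponent, for which our bounds are $1/6$ and $1/2$. Nor do we know whether the factor $\log n$ in Theorem 3.7 can be removed.

Lemma 3.3 implies that $\ell_\infty^n$ is at distance $\Omega(\sqrt n)$ from every 3-locally $L_1$ norm. For these norms, the separation studied in [1, Theorem 4.1] therefore holds with the largest possible exponent. The proofs in Section 3.1 use entire subspaces, and it would be interesting to know how much of them remains true for norms that are merely $k$-gonal.

## Appendix

*Proof of Lemma 3.5.* Take the standard basis together with the rows of a Haar random $U\in O(n)$. Item 1 holds with probability at least $1/2$ by (F3).

For fixed unit vectors $a,b$, we have $\Pr[|\langle a,Ub\rangle|>s]\le2e^{-ns^2/2}$ [2]. For $1\le t\le n$, take $s^2=12(t/n)\log(6n/t)$. Apply a union bound over pairs of supports of size $t$, and over $1/4$-nets of the corresponding spheres. It shows that every $t\times t$ submatrix of $U$ has operator norm at most $2s$, except with probability
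$$2(9en/t)^{2t}e^{-ns^2/2}\le2\cdot36^{-t}.$$
These probabilities sum to less than $1/2$, so some $U$ has all the stated properties.

The Gram matrix of $(w_i)_{i\in I}$ differs from the identity by a submatrix of $U$ and its transpose, placed off the diagonal. This proves item 2 for $t\le n$. For $t>n$ it is trivial, since the sum is at most $2$.

Finally, the submatrix bound shows that the $t$th largest absolute value in any row or column of $U$ is $O(\sqrt{\log(6n/t)/n})$. Item 3 follows from $\sum_{t\le n}\log^2(6n/t)=O(n)$. ∎
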